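# Large-update interior point methods with blind step sizes: upper and lower complexity bounds for a parameterized kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouafia, Benterki and Yassine studied the primal-dual interior point method for linear optimization based on the kernel function $\psi(t)=p(t^2-1)/2+\exp(p(1/t-1))-1$, with a step size computed from the barrier value alone. We ask how fast a large-update method with so little information can be. A step size rule is called *blind* if it uses only the inner iteration counter, in an arbitrary way, and the barrier value, in a monotone and regular way. We take a central starting point, update parameter $1/2$ and threshold $pn$. For $p=\log n$, we prove that a constant step size needs $O\big(\sqrt{n\log n/\log\log n}\,\log\frac n\epsilon\big)$ iterations, which is below the usual large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$. Conversely, for large $n$ and $1\le p\le(\log n)^{3/2}$, no blind rule that keeps the iterates feasible on all problems improves this order. In particular, mixing long and short steps gives no acceleration.

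**Mathematics Subject Classification.** 90C05, 90C51, 90C60.

## 1. Introduction

We deal with the pair of linear optimization (LO) problems

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

With the logarithmic barrier, large-update interior point methods (IPMs) have the iteration bound $O(n\log\frac n\epsilon)$, against $O(\sqrt n\log\frac n\epsilon)$ for small-update methods [12]. Peng, Roos and Terlaky [11] lowered the first bound to $O(\sqrt n\log n\log\frac n\epsilon)$. This has become the benchmark for methods based on kernel functions, see [3, 4]. Touil and Fathi-Hafshejani [14] report a kernel function that bridges the remaining gap. Outside this framework, Ai and Zhang [1] reach $O(\sqrt n\log\frac n\epsilon)$ in a wide neighborhood, and Jiang, Kyng and Zöcklein [9] recenter after a large update without Newton steps.

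Bouafia, Benterki and Yassine [5] considered the kernel function

$$\psi(t)=p\,\frac{t^2-1}{2}+\exp\Big(p\Big(\frac1t-1\Big)\Big)-1,\qquad p>0, \tag{1.1}$$

whose case $p=1$ is due to Bai, El Ghami and Roos [4]. For fixed $p$ they state the bound $O(\sqrt n(\log n)^2\log\frac n\epsilon)$. Their step size has an unusual feature. The default step of [4] is computed from the norm of the gradient of the barrier function $\Psi$, whereas that of [5] is computed from the value of $\Psi$ only. The justification given in [5] has a gap, and at some interior points this step leaves the feasible region (Remark 2.2).

This suggests a question. *What is the best complexity of a large-update method whose step size sees only the barrier value and the iteration counter?* The counter could matter: for gradient descent, predetermined schedules that mix long and short steps outperform constant steps [2, 8].

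Put $Q=p+\log n$. We prove the following for the method started at $x=s=e$.

* **Upper bound (Theorem 4.4).** Let the update parameter $\theta$ be fixed, $0<p\le\sqrt n$, and let the threshold be $\tau=O(pn)$. All step sizes up to a constant times $\sqrt{\log Q/(nQ^3)}$ keep the iterates feasible and decrease $\Psi$. For $\tau=pn$, a constant step needs
$$O\Big(\frac Qp\sqrt{\frac{nQ}{\log Q}}\,\log\frac n\epsilon\Big)$$
iterations. The same theorem establishes the large-update bound of [5] for fixed $p$, $\tau=\Theta(n)$ and large $n$.
* **Lower bound (Theorem 5.6).** Let $\theta=1/2$, $\tau=pn$, $\epsilon\le1$, $1\le p\le(\log n)^{3/2}$ and $n$ be large. A blind rule (Definition 2.1) that keeps the iterates feasible on all problems needs
$$\Omega\Big(\sqrt{\frac{nQ}{\log Q}}\,\log\frac n\epsilon\Big)$$
iterations on every problem. For rules that use only the counter, this holds for $1\le p\le n^{1/50}$.

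In these ranges the two bounds match when $p\ge\log n$, and the best order is attained at $p=\log n$.

In the upper bound we treat the second-order term of a step as the move of an adversary, in the spirit of [6, 10]. In the lower bound we repeat one column many times, as constraints are repeated in [7]. The lower bounds of [7, 13] concern other classes of IPMs and grow more slowly than $\sqrt n$.

Section 2 describes the algorithm and the blind rules. Section 3 collects properties of the kernel function. Sections 4 and 5 prove the two bounds, and Section 6 lists what remains open.

Products and roots of vectors are componentwise, $e$ is the vector of ones, $\|\cdot\|$ is the 2-norm and $t_+=\max\{t,0\}$. We write $f\asymp g$ for $f=\Theta(g)$. We assume that $x=s=e$ is feasible, which can be arranged by self-dual embedding [12].

## 2. The prototype algorithm

For $x,s>0$ and $\mu>0$, let $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction solves

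$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2.1}$$

```
Input: τ > 0, ε > 0, 0 < θ < 1.
x := e; s := e; μ := 1;
while nμ ≥ ε do                      (outer iteration)
    μ := (1 − θ)μ; k := 0;
    while Ψ(v) > τ do                (inner iteration)
        solve (2.1) and choose a step size α;
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs); k := k + 1.
```

Figure 1. The algorithm.

**Definition 2.1.** A *blind rule* is a sequence of functions $f_k:(0,\infty)\to(0,\infty)$, $k\ge0$, such that $f_k(\Psi)$ is nonincreasing and $\Psi^2f_k(\Psi)$ is nondecreasing. It prescribes $\alpha=f_k(\Psi(v))$. The functions may depend on $n,p,\theta,\tau,\epsilon$, and no relation between different $k$ is required. The rule is a *schedule* if every $f_k$ is constant. It is *safe* if, on every problem with $n$ variables, all iterates satisfy $x,s>0$.

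The step size (4.3) of [5] is

$$\tilde\alpha(\Psi)=\Big(p+(2+p)(p+4)\sqrt{p\Psi/2}\,\big[1+\tfrac1p\log\big(1+\sqrt{8\Psi/p}\big)\big]^2\Big)^{-1}. \tag{2.2}$$

For $p\ge1$ it is a blind rule, since $0\le-d\log\tilde\alpha/d\log\Psi\le\frac12+\frac1p$.

**Remark 2.2.** The proof of [5, Lemma 4.7] treats the inverse of $-\psi'/2$ as increasing, but it is decreasing. The conclusion of that lemma also fails. Take $A=(1,1)$, $\mu=1$ and $x=s=(t,1)$. Then $\Delta x_2=\psi'(t)/2\sim-p\Psi/(2t^2)$ as $t\to0$, so $x_2+\tilde\alpha\Delta x_2\to-\infty$. A proof of safety must therefore show that the algorithm never visits such points.

## 3. The parameterized kernel function and its properties

We work with the products $w=v^2=xs/\mu$ and with the normalized quantities

$$a=p\alpha,\qquad \varphi(w)=\frac{\psi(\sqrt w)}p,\qquad \Phi=\frac\Psi p=\sum_i\varphi(w_i),\qquad g=\frac{\nabla\Psi(v)}p .$$

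Let $\nu=p/Q$ and assume $n\ge21$, so that $Q\ge3$. For $r=1,2,3$ and scalar $w>0$, define

$$F_r(w)=w^{-r/2}\exp\big(p(w^{-1/2}-1)\big),\qquad \ell_r(w)=-\frac{F_r'(w)}{F_r(w)}=\frac{r+p/\sqrt w}{2w}.$$

Then $g_i=v_i-F_2(w_i)=v_i(1-F_3(w_i))$.

**Lemma 3.1.**

(i) $F_r$ and $\ell_r$ are decreasing, and $F_r$ is log-convex. Also $F_r(1)=1$, $F_r(\nu^2)\ge n$, and $w\ell_r(w)\le Q$ for $w\ge\nu^2$.

(ii) $\varphi$ is convex and $\varphi'=(1-F_3)/2<1/2$.

(iii) $w_i\le2+4\varphi(w_i)$ and $\varphi(w_i)\le g_i^2/2$. If $w_i\le1$, then $\varphi(w_i)\le|g_i|$.

*Proof.* Parts (i) and (ii) follow from the formulas and from $p(1/\nu-1)=\log n$. Since $\psi''>p$, we have $p(t-1)^2/2\le\psi(t)\le\psi'(t)^2/(2p)$, see [5, Lemma 3.2]. This gives the first two claims of (iii). The last follows from $\psi(t)\le\psi'(t)(t-1)$. ∎

**Lemma 3.2.** Let $T_a(w)=w+a(F_1(w)-w)$. After a step the new products are $w_i^+=T_a(w_i)+z_i$, where

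$$\sum_i(z_i)_+=\sum_i(-z_i)_+\le \frac{a^2\|g\|^2}4 .$$

If $a\|g\|<\min_iv_i$, the new iterate is positive. If $a(3+p)\le1/2$, then $T_a(w)\ge\min\{w,1\}$ for all $w>0$.

*Proof.* The vectors $d_x=v\Delta x/(px)$ and $d_s=v\Delta s/(ps)$ are orthogonal and add up to $-g$. The new iterate is $x^+=(x/v)(v+ad_x)$, $s^+=(s/v)(v+ad_s)$. This gives the positivity claim and the formula with $z=a^2d_xd_s$. The bound on $z$ is the classical consequence of $\sum z_i=0$ and $z_i\le a^2g_i^2/4$. Finally, $T_a(w)\ge w$ for $w\le1$, while $T_a(1)=1$ and $T_a'\ge1-a(3+p)/2>0$ on $[1,\infty)$. ∎

## 4. Decrease of the barrier function along the trajectory

Fix $\theta\in(0,1)$ and $\kappa\ge1$. Let $0<p\le\sqrt n$ and $0<\tau\le\kappa pn$, and note that $Q\le2\sqrt n\le n$. For a constant $\beta>0$, put

$$\Phi_0=\Big(\kappa+\frac{\theta(1+2\kappa)}{1-\theta}\Big)n,\qquad G^2=252n+8\Phi_0,$$

$$\sigma=\beta\sqrt{\frac{\log Q}Q},\qquad a^*=\frac{\sigma\nu}G,\qquad M=(1+\sigma G)Q^{1/4}.$$

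Then $M\le n^{1/4}+\beta G$, $a^*Q/\nu\le2\beta$ and $a^*M/\nu\le2\beta Q^{-3/4}\log Q$. We can therefore choose $\beta\le1/22$, depending only on $\theta$ and $\kappa$, such that

$$M<n,\qquad \frac{a^*Q}\nu\le\frac14,\qquad \frac{2a^*M}\nu\Big(1+\frac{a^*QM}\nu\Big)\le1. \tag{4.1}$$

In particular $a^*(3+p)\le1/2$.

For $L\ge1$, define $\xi_L\le 1$ by $F_2(\xi_L)=L$, and set

$$H_L(w)=\sum_i(\xi_L-w_i)_+,\qquad \bar H_L=\max\Big\{\frac{\sigma G}{2L\ell_2(\xi_L)},\ \frac{\sigma^2\nu^2}4\Big\}.$$

We call $w$ *admissible* if

$$\Phi\le\Phi_0,\qquad \min_iw_i\ge\xi_M,\qquad H_L(w)\le\bar H_L\quad(2\le L\le M). \tag{4.2}$$

Since $M<n$, we have $\xi_M>\nu^2$. The last condition limits the number of coordinates at each depth of the barrier, which the value of $\Phi$ cannot do.

**Lemma 4.1.** If $w$ is admissible, then $\|g\|\le G$.

*Proof.* The coordinates with $w_i\ge1$ contribute at most $\sum w_i\le2n+4\Phi_0$ to $\|g\|^2$. For the others $|g_i|\le F_2(w_i)$, so those with $F_2(w_i)\le4$ contribute at most $16n$.

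For $L=2,4,8,\dots$ with $2L<M$, let $N_L$ be the number of indices with $F_2(w_i)>2L$. Each of them adds at least $\xi_L-\xi_{2L}\ge\log2/\ell_2(\xi_{2L})$ to $H_L$. As $wF_2(w)$ decreases, $\xi_{2L}\ge\xi_L/2$. Hence $\ell_2(\xi_{2L})\le\min\{3\ell_2(\xi_L),Q/\nu^2\}$, and

$$N_L\le \frac{3\sigma G}L+\log Q .$$

The remaining coordinates thus contribute at most

$$\sum_L16L^2N_L\le48\sigma GM+6M^2\log Q\le54M^2\log Q\le108n+240\beta^2G^2 .$$

The last step uses $Q^{1/2}\log Q\le n$ and $Q^{-1/2}\log^2Q\le2.2$. Altogether $\|g\|^2\le126n+4\Phi_0+G^2/2=G^2$. ∎

**Lemma 4.2.** If $w$ is admissible and $0<a\le a^*$, the new iterate is positive and $w^+$ satisfies the last two conditions of (4.2).

*Proof.* Positivity follows from $a\|g\|\le\sigma\nu<\nu$.

Let $\xi=\xi_{1+\sigma G}$. If $w_i\le\xi$, then

$$T_a(w_i)-w_i=av_i(F_2(w_i)-v_i)\ge a\nu\sigma G=aa^*G^2\ge|z_i|,$$

so $w_i^+\ge w_i\geq \xi_M$. If $w_i>\xi$, Lemma 3.2 gives $w_i^+\ge\xi-\sigma^2\nu^2/4$. This is at least $\xi_M$, because

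$$\tfrac14\log Q=\int_{\xi_M}^{\xi}\ell_2\le(\xi-\xi_M)Q/\nu^2 .$$

Now let $2\le L\le M$ and $\rho=a\nu L\ell_2(\xi_L)/2$. If $w_i<\xi_L$, log-convexity gives $F_2(w_i)\ge L\ell_2(\xi_L)(\xi_L-w_i)$. Therefore

$$T_a(w_i)-w_i\ge a\nu F_2(w_i)/2\ge\rho(\xi_L-w_i).$$

If $w_i\ge\xi_L$, then $T_a(w_i)\ge\xi_L$. It follows that

$$H_L(w^+)\le(1-\rho)_+H_L(w)+a^2G^2/4 .$$

The last term is at most $\min\{\rho,1\}\bar H_L$, so $H_L(w^+)\le\bar H_L$. ∎

**Lemma 4.3.** Under the same assumptions, $\Phi^+\le(1-a/8)\Phi$.

*Proof.* Put $U_i=aQ|g_i|/\nu$ if $w_i<1$, and $U_i=0$ otherwise. We first show, omitting the index and writing $T=T_a(w)$, that

$$\varphi(w)-\varphi(T)\ge\frac{ag^2}{4(1+U)}. \tag{4.3}$$

Let $w<1$, $\ell=\ell_3(w)$ and $d=T-w=aw(F_3(w)-1)$. We use $F_3(w+t)\ge F_3(w)\exp(-\ell t)$ and $(1-\exp(-t))/t\ge1/(1+t)$ to get

$$\varphi(w)-\varphi(T)\ge\frac d2\Big(\frac{F_3(w)}{1+\ell d}-1\Big)=\frac{ag^2(1-a\ell w)}{2(1+\ell d)}.$$

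Here $a\ell w\le aQ\le1/4$ and $\ell d\le U$, so (4.3) holds.

Let $w\ge1$. Then $\max\{1,w/2\}\le T\le w$, and

$$F_3(T)-F_3(w)\le\ell_3(T)(w-T)\le a(3+p)(1-F_3(w))\le\tfrac12(1-F_3(w)).$$

Hence $\varphi(w)-\varphi(T)\ge\varphi'(T)(w-T)\ge ag^2/4$, which is (4.3).

By Lemma 4.2, $F_3(w_i^+)\le M/\nu$. Convexity, Lemma 3.2 and (4.1) give

$$\sum_i\big(\varphi(w_i^+)-\varphi(T_a(w_i))\big)\le\sum_i\varphi'(w_i^+)z_i\le\frac{a^2\|g\|^2M}{4\nu}\le\frac{a\|g\|^2}{8(1+\max_iU_i)} .$$

Thus $\Phi^+\le\Phi-\frac a8\sum_i g_i^2/(1+U_i)$. Since $U_i\le|g_i|/4$, Lemma 3.1(iii) yields $(1+U_i)\varphi(w_i)\le g_i^2$. ∎

**Theorem 4.4.** Let $\theta\in(0,1)$, $\kappa\ge1$, $n\ge21$, $0<p\le\sqrt n$, $0<\tau\le\kappa pn$ and $\epsilon\le 1$. Put

$$\alpha^*=\frac{a^*}p=c(\theta,\kappa)\sqrt{\frac{\log Q}{nQ^3}} .$$

If all step sizes are at most $\alpha^*$, then all iterates are positive and satisfy $\Psi\le p\Phi_0$. If they are also at least $\underline\alpha>0$, the algorithm stops with $x^Ts<(2+4\kappa)\epsilon$ after at most

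$$\Big\lceil\frac8{p\underline\alpha}\log\frac{p\Phi_0}\tau\Big\rceil\Big(1+\frac1\theta\log\frac n\epsilon\Big)$$

inner iterations.

*Proof.* The vector $w=e$ is admissible, and inner iterations preserve admissibility by Lemmas 4.2 and 4.3.

An update of $\mu$ increases every $w_i$, so it preserves the last two conditions of (4.2). Before the update, $\Phi\le\kappa n$ and $\sum w_i\le(2+4\kappa)n$. Since $\varphi'<1/2$, after it $\Phi\le\kappa n+\frac{\theta}{2(1-\theta)}(2+4\kappa)n=\Phi_0$.

Lemma 4.3 now bounds the length of each inner loop by the first factor. The second factor bounds the number of outer iterations. At termination, $x^Ts=\mu\sum w_i<(2+4\kappa)\epsilon$. ∎

We single out three cases, each with $\theta$ fixed.

* For $p=\log n$, $\tau=pn$ and $\alpha=\alpha^*$, we get $O\big(\sqrt{n\log n/\log\log n}\,\log\frac n\epsilon\big)$ iterations. The threshold $pn$ is the usual threshold $n$ for the kernel $\psi/p$, whose growth term is $(t^2-1)/2$. Taking $\tau=n$ costs an extra factor $\log\log n$.
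* For $p=1$, $\tau=n$ and $\alpha=\alpha^*$, we get $O\big(\sqrt n(\log n)^{3/2}(\log\log n)^{-1/2}\log\frac n\epsilon\big)$. The bound in [4] for this kernel has $(\log n)^2$.
* For fixed $p$ and $\tau=\Theta(n)$, the step (2.2) is $\Theta(n^{-1/2}(\log n)^{-2})=o(\alpha^*)$ whenever $\tau<\Psi\le p\Phi_0$. So for large $n$ it is safe, and the bound $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ stated in [5] is correct.

## 5. A lower bound for blind step sizes

In this section $\theta=1/2$, $\tau=pn$, $\epsilon\le1$, and $n$ is large. We fix a safe blind rule and assume one of the following:

(a) $1\le p\le(\log n)^{3/2}$;

(b) $1\le p\le n^{1/50}$ and the rule is a schedule.

In both cases $Q\le n^{1/45}$. We write $F=F_1$ and $\bar h=\sqrt{\log Q/Q}$.

Three absolute constants $C_0,\gamma,\kappa_0$ will be chosen in this order. Implied constants are absolute and do not depend on the constant being chosen. The terms $o(1)$ tend to zero as $n\to\infty$, once these constants are fixed.

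The idea is that a long step can push one product $w_i$ far into the barrier, to a depth that the rule cannot detect. Only a long run of tiny steps is then safe for all possible depths.

### 5.1. The nominal trajectory

Define

$$\omega_0=4,\qquad a_k=pf_k\big(pn\varphi(\omega_k)\big),\qquad \omega_{k+1}=T_{a_k}(\omega_k),\qquad h_k=a_k\sqrt n .$$

Let $k^*$ be the largest integer, possibly infinite, with $\sum_{k<k^*}a_k\le1/50$. For $k\le k^*$ we have $3.92\le\omega_k\le4$. Since $1.1<\varphi(4)<1.5$ and $\varphi'<1/2$, also $1<\varphi(\omega_k)<1.5$. We denote by $a_k'$ the normalized step actually taken on a given problem, and by $\bar w$ the mean of $w$.

**Lemma 5.1.** On every problem and in every outer iteration, the steps with $k<k^*$ satisfy $\sum a_k'\le0.045$, and together they multiply $\bar w$ by at least $0.955$. The second outer iteration starts at $w=4e$ and performs all steps $k\le k^*$.

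*Proof.* An inner iteration has $\Psi>pn$, so $a_k'\le pf_k(pn)\le\frac94a_k$. By Lemma 3.2, $\bar w^+\ge(1-a_k')\bar w$.

The first outer iteration has no inner iteration, as $\varphi(2)<1$. In the second, $\bar w\ge3.82$ up to iterate $k^*$, so $\Phi\ge n\varphi(\bar w)>n$. ∎

If $k^*=\infty$, the algorithm never stops, so we assume $k^*<\infty$. Until Theorem 5.6 we look only at the second outer iteration, and number its iterates from $0$.

The method is invariant under positive diagonal scaling. We may therefore take $\mu=1$ and prescribe any matrix $A$ and any starting point with $xs=4e$. From now on $\Delta$ denotes an actual increment, step size included. Then

$$s_i\Delta x_i+x_i\Delta s_i=r_i:=a_k'(F(w_i)-w_i),\qquad w_i^+=w_i(1-u^2)+r_i(1+u), \tag{5.1}$$

where $u$ may be either $\Delta x_i/x_i$ or $\Delta s_i/s_i$.

Our problems have $N\ge n-n^{1/10}$ *bulk* variables. They start at $x_i=s_i=2$ and occur in only one constraint,

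$$X+\gamma N^{-1/2}\sum_{i\ \rm bulk}x_i=\text{const}, \tag{5.2}$$

where $\gamma\ge1$ and $X$ is a linear form in the other variables. By symmetry they keep common values $x_B,s_B,w_B$. Let $X^0$ be the initial value of $X$, and let the scalar $y$ be the multiplier of (5.2), started at $0$. Then

$$x_B=2-\frac{X-X^0}{\gamma\sqrt N},\qquad s_B=2-\frac{\gamma y}{\sqrt N},$$

and (5.1) becomes

$$\Delta y+\chi\Delta X=-\frac{\sqrt N\,r_B}{\gamma x_B},\qquad \chi=\frac{s_B}{\gamma^2x_B}. \tag{5.3}$$

The multiplier $y$ will serve as a clock. Its nominal values and increments are

$$\hat y_k=\frac{\sqrt N}{\gamma}\Big(2-\frac{\omega_k}2\Big),\qquad Z_k=\hat y_{k+1}-\hat y_k\in\Big[\frac{h_k}\gamma,\frac{2h_k}\gamma\Big].$$

**Lemma 5.2.** Let $k\le k^*$. Suppose that at the iterates $0,\dots,k$ we have $|X-X^0|\le n^{1/10}$, and that the non-bulk variables contribute at most $\sqrt n$ to $\Phi$. Suppose that every step $j<k$ has $|\Delta X|\le1$ and $|\Delta y|\le2Z_j$. Then at iterate $k$,

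$$a_k'=(1+o(1))a_k,\qquad y=\hat y_k-\frac{\omega_k}{4\gamma^2}(X-X^0)+O(1).$$

Moreover $0<\chi\le2/\gamma^2$, and the right side of (5.3) is $(1+o(1))Z_k$.

*Proof.* Let $\delta_j=|w_B-\omega_j|$ at iterate $j$. As long as $\delta_j$ is small, $\Phi=n\varphi(\omega_j)+O(n\delta_j+\sqrt n)$. Definition 2.1 then gives $a_j'/a_j=1+O(\delta_j+n^{-1/2})$.

Also $|\Delta x_B\Delta s_B|=|\Delta X\Delta y|/N=O(a_jn^{-1/2})$, and $F'$ is bounded on $[3,5]$ uniformly in $p$. Hence

$$\delta_{j+1}\le(1+O(a_j))\delta_j+O(a_jn^{-1/2}).$$

Since $\sum a_j\le1/50$, induction gives $\delta_k=O(n^{-1/2})$. The claims follow from (5.3) and from $y=\sqrt N(2-w_B/x_B)/\gamma$, on expanding $1/x_B$ to first order. ∎

**Lemma 5.3.** There is an absolute constant $C_0\geq 1$ such that $h_k\le C_0$ for all $k\le k^*$.

*Proof.* Use (5.2) as the only constraint, with $\gamma=1$, $N=n-1$ and $X=x_1$. Suppose that $Z:=Z_k\ge C_0$ for some $k\le k^*$, and take the first such $k$. Start with $s_1=\hat y_k+0.9Z$. Put $d_j=\hat y_k+0.9Z-\hat y_j$, so that $d_j\ge1.9Z_j$ for $j<k$.

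We show by induction that $1\le w_1\le4$ and $x_1\le1$ at the iterates $j\le k$, and that Lemma 5.2 applies there. If this holds up to $j$, then $s_1=d_j+O(1)$ and $x_1=O(1/Z)$. Also

$$s_1\Delta x_1-x_1\Delta y=r_1\in[-4a_j',0].$$

For $C_0$ large, (5.3) now gives $|\Delta y|\le 2Z_j$ and

$$u_j:=\Delta s_1/s_1\in[-1.01,-0.99]\cdot Z_j/d_j .$$

For $j<k$ this implies

$$-\log(1-u_j^2)\le\frac{1.05Z_j^2}{d_j^2-Z_j^2}\le1.05Z\Big(\frac1{d_{j+1}}-\frac1{d_j}\Big).$$

These terms sum to at most $1.05/0.9<1.17$. By (5.1), the next iterate has

$$4\ge w_1\ge4\exp(-1.17)-4\cdot0.045>1$$

and $x_1=O(1/Z)\le 1$. This closes the induction.

At $j=k$ we obtain $u_k\le-1.1$, so $s_1$ becomes negative. This contradicts safety. Hence $h_k\le Z_k<C_0$ for all $k\le k^*$. ∎

### 5.2. A family of problems

Let $t(k)=\sum_{i<k}h_i$, and let $J$ be the least odd integer with $J\ge Q^2$. Suppose that we are given indices $0=k_0<k_1<\dots<k_J<k^*$ with

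$$h_{k_j}\ge\bar h,\qquad t(k_j)-t(k_{j-1})\ge Q^3\quad(1\le j\le J),\qquad t(k_J)-t(k_1)\le2Q^6. \tag{5.4}$$

For $\lambda\in[0,1]$, put $\eta_j=(-1)^{j+1}\lambda$ for $j<J$, and $\eta_J=1$. The non-bulk variables are $x_0$ and $x_j,x_j'$ for $1\le j\le J$. The constraints are (5.2) with $X=\sum_{j\ge1}x_j$, together with

$$x_j+x_j'=1\quad(1\le j\le J),\qquad x_0-\sum_{j\ge1}\eta_jx_j=\text{const}.$$

The matrix has full row rank. We write $s_j',w_j',r_j'$ for the quantities belonging to $x_j'$.

Put $\zeta_j=\hat y_{k_j}-j\omega_{k_j}/(4\gamma^2)$. The numbers $0,\zeta_1,\dots,\zeta_J$ increase with gaps at least $Q^3/(2\gamma)$. We start with $x_0=s_0=2$ and $s_j'-s_j=-\zeta_j$. Together with $xs=4e$, this determines a starting point that does not depend on $\lambda$. Dual feasibility gives, at every iterate,

$$\frac{w_j'}{x_j'}-\frac{w_j}{x_j}=s_j'-s_j=y-\zeta_j+\eta_j(s_0-2). \tag{5.5}$$

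Thus $x_j$ switches from about $0$ to about $1$ as $y$ passes $\zeta_j$. Each switch moves $x_0$ and, by (5.1), lowers $w_0$.

Call an iterate *regular* if $3\le w_j,w_j'\le5$ for $j\ge1$, $1\le x_0\le4$ and $w_0\le4$. At a regular iterate $s_0\le4$, and (5.5) gives

$$\rho_j:=\min\{x_j,x_j'\}\asymp\frac1{1+|y-\zeta_j|}. \tag{5.6}$$

All $\rho_j$ but one therefore have sum $o(1)$. Apart from the exceptional index, $x_j$ is near $1$ if $\zeta_j<y$ and near $0$ if $\zeta_j>y$. As the signs of the $\eta_j$ alternate and $J$ is odd,

$$2-o(1)\le x_0\le3+o(1). \tag{5.7}$$

Put $Y=\Delta y$, $S=\Delta s_0$ and

$$D_j=\big(w_j/x_j^2+w_j'/x_j'^{\,2}\big)^{-1}\asymp\rho_j^2 .$$

Then $D_j\le1/24$. The sums $E_0=\sum D_j$, $E_1=\sum\eta_jD_j$ and $E_2=\sum\eta_j^2D_j$ have absolute value at most $1/20$. From (5.1) and (5.5),

$$\Delta x_j=D_j\big(Y+\eta_jS+r_j/x_j-r_j'/x_j'\big)=D_j(Y+\eta_jS)+O(a_k'\rho_j). \tag{5.8}$$

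Inserting this in (5.3) and in $s_0\Delta x_0+x_0S=r_0$, we obtain

$$\begin{aligned}(1+\chi E_0)Y+\chi E_1S&=-\sqrt N\,r_B/(\gamma x_B)+O(a_k'),\\ s_0E_1Y+(x_0+s_0E_2)S&=r_0+O(a_k').\end{aligned} \tag{5.9}$$

Define $w_*$ by $F(w_*)=\sqrt n\,Q^{-10}$. This value lies between $n^{1/4}$ and $n$, so $Q^{-2}\le\nu^2\le w_*<1$. Also $p/\sqrt{w_*}\ge p+\frac14\log n-\log Q\ge Q/5$. Therefore

$$w\,\ell_1(w)\ge Q/10\qquad(w\le w_*). \tag{5.10}$$

**Lemma 5.4.** Let $\gamma$ be a large enough absolute constant and $K\le k_J$. Suppose that $w_0\ge w_*$ at the iterates $0,\dots,K$. Let $u_k=\Delta x_0/x_0$ in step $k$.

(i) The iterates $0,\dots,K+1$ are regular, with $w_j,w_j'\in[3.5,4.5]$ and $x_0\in[1.5,3.5]$. For $k\le K$ we have $|u_k|\le1/10$ and
$$w_0^+\le w_0(1-u_k^2)+4h_kQ^{-10}.$$

(ii) $w_0\ge3$ at the iterates $k\le\min\{K,k_1\}$. If $\lambda=0$, this holds at all iterates $k\le K+1$.

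(iii) If $k_j\le K$, then $\rho_j\asymp1$ at iterate $k_j$. If also $|\eta_j|=1$, then $|u_{k_j}|\ge c_1h_{k_j}$ for an absolute constant $c_1>0$.

*Proof.* We prove (i) by induction, together with the hypotheses of Lemma 5.2. Suppose that they hold up to iterate $k\le K$. For the hypothesis on $\Phi$, note that

$$\varphi(w_0)\le2+F(w_0)\qquad (p\ge1,\ w_0\le4). \tag{5.11}$$

We have $-4a_k'\le r_0\le2h_kQ^{-10}$, so $r_0=o(Z_k)$. By (5.9),

$$Y\in[0.9Z_k,\,1.1Z_k],\qquad Y+\eta_jS\in[Z_k/2,\,2Z_k].$$

By Lemma 5.3, $Z_k=O(1/\gamma)$. Equation (5.8) then gives $|\Delta X|\le1$ and

$$\frac{|\Delta x_j|}{\rho_j}=O(\rho_jZ_k+a_k),\qquad u_k=O\Big(Z_k\sum_j|\eta_j|\rho_j^2+a_k\Big). \tag{5.12}$$

Since $y$ increases by an amount of order $Z_k\le1$ in each step, (5.6) and comparison with an integral give

$$\sum_{i\le k}\rho_j^2Z_i=O\Big(\frac1{1+(\zeta_j-y^+)_+}\Big), \tag{5.13}$$

where $\rho_j$ is taken at iterate $i$ and $y^+$ at iterate $k+1$.

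By (5.1), (5.12) and (5.13), the total change of $w_j$ or $w_j'$ is at most $O(1/\gamma)+o(1)+5\cdot0.045<1/2$. The bounds on $u_k$ and $x_0$ follow from (5.12) and (5.7). The inequality for $w_0^+$ follows from (5.1). So does $w_0^+\le4$, because $r_0\le0$ when $w_0\ge1$. This proves (i).

For (ii), (5.12) and (5.13) give

$$\sum_{i\le k}u_i^2\le O(1/\gamma)\sum_j\frac{|\eta_j|}{1+(\zeta_j-y^+)_+}+o(1).$$

The sum over $j$ is $O(1)$ if $\lambda=0$. It is also $O(1)$ if $k<\min\{K,k_1\}$, since then $y^+\le\zeta_1+O(1)$ by Lemma 5.2. In both cases (5.1) yields $w_0\ge4(1-O(1/\gamma)-o(1))-5\cdot0.045\ge3$.

For (iii), Lemma 5.2 first gives $|y-\zeta_j|\le J+O(1)$ at iterate $k_j$. This is much less than the gaps between the $\zeta_i$, so $X-X^0=j+O(1)$. Applying Lemma 5.2 again gives $y-\zeta_j=O(1)$, that is, $\rho_j\asymp1$. If $|\eta_j|=1$, then $|\Delta x_0|\ge D_jZ_{k_j}/2-o(Z_{k_j})$ by (5.8). ∎

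We now fix $\gamma$ and $c_1$.

**Lemma 5.5.** There is an absolute constant $\kappa_0\in(0,1/C_0]$ with the following property. If (5.4) holds, $k_J<l<k^*$ and $h_l\ge\bar h$, then

$$l-k_J>\kappa_0h_{k_J}/\bar h .$$

*Proof.* Suppose that $q:=l-k_J\le\kappa_0h_{k_J}/\bar h$. Then $q\le1/\bar h$. By safety and Lemma 5.1, the iterates up to $k^*$ are positive and depend continuously on $\lambda$.

*Step 1: bringing $w_0$ to the level $w_*$.* For $\lambda=0$, induction with Lemma 5.4(ii) gives $w_0\ge3$ up to iterate $k_J+1$.

For $\lambda=1$, the inequality $w_0\ge w_*$ cannot persist up to iterate $k_J$. Otherwise Lemma 5.4 and (5.4) would give, at that iterate,

$$w_0\le4(1-c_1^2\bar h^2)^{J-1}+8Q^{-4}<Q^{-2}\le w_* .$$

Let $\lambda^*$ be the least $\lambda$ for which the minimum of $w_0$ over the iterates $0,\dots,k_J$ equals $w_*$. Lemma 5.4 applies with $K=k_J$ for all $\lambda\le\lambda^*$. For $\lambda=\lambda^*$, the minimum is attained after iterate $k_1$, by (ii). So $w_0\le w_*+8Q^{-4}$ at iterate $k_J$, by (i).

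*Step 2: the long step.* Keep $\lambda=\lambda^*$ and let $u=u_{k_J}$. Then $|u|\ge c_1h_{k_J}\ge c_1q\bar h/\kappa_0$. As $Q^{-4}=o(w_*u^2)$, iterate $k_J+1$ has $w_0\le w_*(1-u^2/2)$. By (5.10),

$$\log\frac{F(w_0)}{F(w_*)}\ge\frac{Qu^2}{20}\ge\frac{c_1^2q^2\log Q}{20\kappa_0^2}\ge(7q+10)\log Q,$$

provided $\kappa_0$ is small enough. Hence $F(w_0)\ge\sqrt n\,Q^{7q}$.

By the intermediate value theorem, for every $\Gamma\in[1,Q^{7q}]$ some $\lambda\le\lambda^*$ gives

$$F(w_0)=\Gamma\sqrt n\quad\text{at iterate }k_J+1.$$

By (5.1), this iterate also has $w_0\ge w_*/2$.

*Step 3: choosing the depth.* Consider the $q$ values $\Gamma=Q^{7i}$, $1\le i\le q$. For each of the $q-1$ indices $k$ with $k_J<k<l$, at most one of these values satisfies $Q^{-5}\le h_k\Gamma\le Q$. Choose a value $\Gamma$ for which this happens for no such $k$, and take the corresponding $\lambda$.

Since $h_l\Gamma>Q$, there is a first index $l'\in(k_J,l]$ with $h_{l'}\Gamma>Q$. For $k_J<k<l'$ we then have $h_k\Gamma<Q^{-5}$.

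*Step 4: the rule does not notice.* We claim that the iterates $k_J+1,\dots,l'$ are regular, with $F(w_0)\asymp\Gamma\sqrt n$, $\rho_J\asymp1$, $x_B,s_B=2+O(1/10)$ and $a_k'\asymp a_k$. Here $O(1/10)$ stands for a number of absolute value at most $1/10$.

In case (b), $a_k'=a_k$. In case (a), $\log\Gamma\le7\sqrt{Q\log Q}=o(\log n)$. So (5.11) shows that $n<\Phi=O(n)$ while the other assertions hold, and Definition 2.1 gives $a_k'\asymp a_k$.

The other assertions hold at iterate $k_J+1$, by Lemmas 5.2 and 5.4. In a step with $k_J<k<l'$, both right sides of (5.9) are $O(Q^{-5})$, hence so are $Y$ and $S$. By (5.8) and (5.1), every variable other than $s_0$ changes by a factor $1+O(Q^{-5})$, and $w_0$ changes by a factor $1+O(Q^{-3})$. There are fewer than $Q$ such steps, and $w\ell_1(w)\le2Q$ for $w\ge w_*/4$. So $\log F(w_0)$ changes by $O(1/Q)$ in total, and the claim follows by induction.

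*Step 5: loss of feasibility.* In step $l'$ we have $r_0\asymp h_{l'}\Gamma>Q$. The first equation of (5.9) gives $|Y|\le|S|/10+O(1)$. The second then gives $|S|\ge r_0/5-O(1)$. Since $D_J\asymp1$ and $\eta_J=1$, (5.8) yields $|\Delta x_J|=\Omega(Q)$, which exceeds $1$. So $x_J$ or $x_J'$ becomes negative, contradicting safety. ∎

### 5.3. The iteration bound

**Theorem 5.6.** There are absolute constants $c_2>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $\theta=1/2$, $\tau=pn$ and $\epsilon\le1$. Consider a safe blind rule with $1\le p\le(\log n)^{3/2}$, or a safe schedule with $1\le p\le n^{1/50}$. Then on every problem with $n$ variables, the algorithm performs at least

$$c_2\sqrt{\frac{nQ}{\log Q}}\,\log\frac n\epsilon$$

inner iterations.

*Proof.* By Lemma 5.3, $t(k^*)\ge\sqrt n/50-C_0$. Put $W=Q^6$. The indices below $k^*$ contain $\Omega(\sqrt n/W)$ disjoint blocks of consecutive indices, each with $W\le\sum h_k\le W+C_0$. We show that every block has at least $\kappa_0W/(8\bar h)$ indices.

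Suppose that some block has fewer. Call $k$ *long* if $h_k\ge\bar h$, and call $h_k$ its weight. The long indices of the block have total weight at least $7W/8$.

Choose $k_1,\dots,k_{J-1}$ greedily among them. Each is the first long index at which $t$ has grown by at least $Q^3$ since the previous choice, or since the start of the block in the case of $k_1$. The long indices with $t(k)<t(k_{J-1})+Q^3$ have weight at most $J(Q^3+C_0)\le W/8$. In particular the choice is possible.

The remaining long indices, without the last one, have weight at least $W/2$. Each of them can serve as $k_J$ in (5.4). By Lemma 5.5, each such $k$ is followed by the next long index only after more than $\kappa_0h_k/\bar h$ steps. The block thus has more than $\kappa_0W/(2\bar h)$ indices, a contradiction. Therefore

$$k^*=\Omega(\sqrt n/\bar h).$$

Now take any problem. At the end of an outer iteration, $\varphi(\bar w)\le\Phi/n\le1$. This forces $0.16\le\bar w\le3.82$, because $\varphi(0.16)\ge1.08$ and $\varphi(3.82)>1$.

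By Lemma 5.1, an outer iteration with at most $k^*$ inner iterations multiplies $\bar w$ by at least $1.91$, the update of $\mu$ included. Since $1.91^5>3.82/0.16$, one of any five consecutive outer iterations has more than $k^*$ inner iterations. There are at least $\log_2(n/\epsilon)$ outer iterations, and the theorem follows. ∎

## 6. Concluding remarks

For $\theta=1/2$, $\tau=pn$ and large $n$, Theorems 4.4 and 5.6 show that the optimal complexity of a safe blind rule is

$$\Theta\Big(\sqrt{\frac{np}{\log p}}\,\log\frac n\epsilon\Big)\qquad\text{for }\log n\le p\le(\log n)^{3/2}.$$

For schedules, the same holds up to $p=n^{1/50}$. A constant step attains this order, so neither the barrier value nor the counter gains more than a constant factor. Over the ranges of $p$ in Theorem 5.6, the best order is $\sqrt{n\log n/\log\log n}\,\log\frac n\epsilon$, reached at $p=\log n$.

Three limitations remain. For $1\le p<\log n$, our two bounds differ by the factor $Q/p$. For larger $p$ than the theorem allows, a deep coordinate may become visible in $\Psi$, and we do not know whether a blind rule can exploit this. Finally, the lower bound is asymptotic, and it does not cover line searches or rules that use the gradient or earlier barrier values.
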